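# Position Auctions in Streamed AI-Generated Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study position auctions for ads embedded in a response that is shown to the user while it is being generated. The click-through rates of a position are revealed only when its passage is written, they may depend arbitrarily on the preceding text, and the position must be filled or forgone at once. The user follows the cascade model, and ads do not alter the organic text. The platform can access the language model only by sampling continuations of a prefix.

Consider $n$ advertisers with values in $[0,1]$ and $m$ positions, and let $N=\lceil nm/(\varepsilon\delta)\rceil$. We obtain expected welfare at least $\frac{1-\varepsilon}{4}\mathrm{OPT}-\delta$, where OPT is the welfare of the best streaming policy that knows the model exactly. The running time and the number of model calls are $N^{\mathrm{poly}(\log^*N/\varepsilon)}$, with no independence or Markov assumption. The same number of calls suffices for auctions that are truthful in expectation and have this guarantee for welfare or, with independent regular values, for revenue. The auctions also run a search that makes no calls but takes time exponential in $n$. Our main tool is an approximation scheme for fractional online matching with one side constraint under arbitrary correlation. In it, each level of nested simulation replaces the error factor of a system of prices by its logarithm.

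## 1 Introduction

Position auctions [Varian 2007; Edelman et al. 2007] assign ads to slots whose click-through rates are known. Balseiro et al. [2025] extended them to AI-generated content. There a position is a passage of a response, each advertiser has a separate click-through rate for each passage, and the displayed ads compete for the user's attention. Their auction takes the whole matrix of rates as input.

A language model, however, streams its response. When the platform decides whether to put a hotel ad after the first paragraph of a travel plan, the rest of the plan has not been written. A later paragraph may suit the hotel much better. It may also suit a more valuable advertiser, whom the user will never see after clicking on the hotel. In exchange for this uncertainty, the platform has an unusual ability: it can run the model ahead and sample possible futures from their true conditional distribution.

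Two difficulties stand in the way of using this ability. First, passages are strongly correlated, so the best allocation in hindsight is neither attainable nor a reliable guide. Suppose that a single advertiser has rate $2^{t-m}$ at position $t$ as long as the response stays on topic, and that after each passage the topic ends with probability $1/2$. Every streaming policy then loses a factor of at least $(m+1)/2$ against hindsight (cf. Hill and Kertz [1983]). The appropriate benchmark is the best streaming policy, which is a dynamic program over exponentially many prefixes.

Second, evaluating a future decision requires simulation inside simulation, at a cost exponential in the depth of nesting. Backward induction has depth $m$. Methods that remove the dependence on $m$ use depth polynomial in the inverse of an additive error. This is prohibitive when welfare is a small fraction of the value of a click, as it usually is.

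We show that depth polynomial in $\log^*N/\varepsilon$ suffices for every generator.

### 1.1 Our Contribution

Throughout, $\varepsilon,\delta\in(0,1/4]$ and $N=\lceil nm/(\varepsilon\delta)\rceil$. We call a quantity *almost polynomial* if it is at most $N^{(\log^*N/\varepsilon)^{O(1)}}$, where the implied constant is absolute.

**Model Formalization.** Section 2 keeps the feasible allocations and the cascade user of Balseiro et al. The rates are revealed one position at a time by an arbitrary generator that is unaffected by the ads. Values lie in $[0,1]$.

**Winner Determination Problem.** We give a streaming policy with welfare at least $\frac{1-\varepsilon}{4}\mathrm{OPT}-\delta$ that uses almost polynomial time and calls (Theorem 3.1). The additive error can be inverse polynomial without changing the form of this bound. Every constant-factor guarantee needs $\delta^{-\Omega(1)}$ calls (Proposition A.1).

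**Truthful Auctions.** With almost polynomially many calls, we obtain the same guarantee from an auction that is exactly truthful in expectation (Theorem 3.2). This holds for welfare, and for revenue when values are independent and regular. The auction selects a policy by an exhaustive search over simulated data, which takes time exponential in $n$.

**An Approximation Scheme under Arbitrary Correlation.** Our main technical result computes, in almost polynomial time, a fractional online matching that obeys one further packing constraint and has value at least $(1-\varepsilon)\mathrm{LP}-\delta$. Here LP is the value of the best fractional streaming solution (Theorem 3.3). For edge-weighted online bipartite matching with arbitrarily correlated arrivals and sampling access, it yields a $1-1/e-\varepsilon$ fraction of the optimal online value, up to an additive $\delta$ (Corollary 3.4).

The central idea can be seen with one advertiser. Suppose we have a price for using the ad that is high enough, but whose expectation may be too high by a factor $\gamma$. Sell the ad in small pieces, starting at $1/\gamma$ times this price and raising the price geometrically. The price reached at the end of the response is again high enough, and its expectation is too high by only $O(\log\gamma)$. One more level of simulation makes the new price available during the stream. After $O(\log^*N)$ repetitions, the prices are accurate enough for a short run of gradient descent.

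These are complexity bounds, and the exponents are far from practical. We leave open whether polynomially many calls suffice, whether the search in Theorem 3.2 can be avoided, and what the best constant is.

### 1.2 Related Work

*Ads in generated content.* The cascade model is due to Craswell et al. [2008], and auctions for it to Aggarwal et al. [2008] and Kempe and Mahdian [2008]. For a known matrix of rates and a freely chosen order, Balseiro et al. [2025] obtain a $(1-\varepsilon)/4$ fraction of the welfare without a monotonicity guarantee, and an $\Omega(1/\log m)$ fraction with one. J. Liu et al. [2026] and T. Jiang et al. [2026] obtain $1/2$ truthfully in expectation, the former with a fixed order of passages. Their constant is better than ours, but they need the matrix in advance. Other work holds auctions during generation, for tokens or segments [Dütting et al. 2024; Hajiaghayi et al. 2024; H. Liu et al. 2026]. Xu et al. [2026] also separate the organic response from the ads.

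*Approximating the optimal online policy.* For online matching with independent arrivals, Papadimitriou et al. [2021] showed that some constant approximation of the optimal online policy is PSPACE-hard. Braverman et al. [2025] achieve $0.678$. J. Jiang [2023] gives constant approximations for network revenue management with Markovian arrivals, in time polynomial in the number of states. For a language model that number is exponential.

*Optimization with a simulator.* Sparse sampling [Kearns et al. 2002] and multi-stage sample average approximation [Swamy and Shmoys 2012] have cost exponential in the horizon. The closest works are those of Goldberg and Chen [2018] on optimal stopping and Cetin et al. [2025] on packing programs with sparse columns. Both allow arbitrary correlation and use nested simulation of bounded depth. That depth depends polynomially on the inverse error, measured on the scale of the rewards rather than of the optimum. Parallel packing algorithms [Luby and Nisan 1993] suggest polylogarithmic depth, which would still mean quasi-polynomial cost.

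*Techniques we use.* Geometrically rising prices come from online packing [Awerbuch et al. 1993]. Multiplicative martingale bounds for optimal stopping are due to Jamshidian [2007]. Lemma 4.4 is online gradient descent [Zinkevich 2003], evaluated by nested simulation in the spirit of Cetin et al. Our rounding uses the attenuation idea of Alaei [2014] and Ezra et al. [2020]. Repairing sampling error by mixing in a strictly monotone rule follows Hartline and Lucier [2010].

## 2 Model

There are $n$ advertisers and $m$ positions. A response is a sequence $\xi=(\xi_1,\dots,\xi_m)$ of passages from a finite set of any size. A *generator* maps each prefix to a distribution over the next passage. Position $t$ follows passage $t$. The standalone click-through rate $p_{it}\in[0,1]$ of advertiser $i$ at this position is an arbitrary function of $(\xi_1,\dots,\xi_t)$.

A *call* submits a prefix and returns an independent sample of the next passage, together with its $n$ rates. Calls do not influence the actual response, and neither do ads. In running times, calls and arithmetic operations have unit cost.

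### 2.1 Streaming Policies and User Behavior

After seeing $\xi_1,\dots,\xi_t$, a *streaming policy* irrevocably assigns at most one advertiser to position $t$. It may randomize. Each advertiser is shown at most once, and at most $K\ge1$ ads are shown in total.

The user reads in order, clicks each ad she reaches independently with its standalone rate, and leaves after her first click. If $X_{it}$ indicates that $i$ is shown at $t$, the click probability of advertiser $i$ is

$$\pi_i=\mathbb E\Big[\sum_t X_{it}p_{it}\prod_{s<t}\Big(1-\sum_jX_{js}p_{js}\Big)\Big].$$

### 2.2 Objectives

Advertiser $i$ has a private value $v_i\in[0,1]$ per click and quasi-linear utility. Welfare is $\sum_iv_i\pi_i$. We write $\mathrm{OPT}(v)$ for its maximum over all streaming policies, including those with full knowledge of the generator and unbounded computation.

A mechanism collects bids, runs a streaming policy, and charges payments. It is *incentive compatible* (IC) if truthful bidding maximizes each advertiser's expected utility for all bids of the others. It is *individually rational* (IR) if that expected utility is nonnegative. Expectations are over the response, the user, and the mechanism's randomness, including its calls.

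For revenue, the values are independent with known distributions $F_i$ and densities $f_i$. We assume regularity: each virtual value $\phi_i(v)=v-(1-F_i(v))/f_i(v)$ is nondecreasing. The benchmark is the largest expected revenue of an IC and IR mechanism.

## 3 Winner Determination and Mechanism Design

### 3.1 Winner Determination Problem

Given weights $w\in[0,1]^n$, the winner determination problem asks for a streaming policy that maximizes $\sum_iw_i\pi_i$.

**Theorem 3.1.** *There is a streaming policy $\mathcal A_w$, using almost polynomial time and calls, such that for every generator*

$$\sum_iw_i\pi_i\ \ge\ \frac{1-\varepsilon}{4}\,\mathrm{OPT}(w)-\delta .$$

*It never shows an advertiser with $w_i=0$, and the calls it makes do not depend on $w$.*

We first derive the auctions from this theorem, and then reduce it to a fractional problem.

### 3.2 Mechanism Design Problem

**Theorem 3.2.** *In the model of Section 2, there are IC and IR mechanisms with the following guarantees for every generator:*

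- *expected welfare at least $\frac{1-\varepsilon}{4}\mathrm{OPT}(v)-\delta$ for every $v\in[0,1]^n$;*
- *for independent regular values, expected revenue at least $\frac{1-\varepsilon}{4}$ times the optimal revenue, minus $\delta$.*

*Each makes almost polynomially many calls. Its running time is $(1/\delta)^{O(n)}$ times an almost polynomial quantity.*

*Proof.* Assume that $1/\delta$ is an integer, and let $\Gamma=\{0,\delta,\dots,1\}$. For welfare, take $\phi_i$ to be the identity. The *score* $s_i$ of a bid $b_i$ is $\phi_i(b_i)^+$ rounded down to $\Gamma$. Let $\pi_i(w)$ be the click probability of $i$ under $\mathcal A_w$, and set

$$h_i=\frac1m\sum_t\mathbb E[p_{it}],\qquad h_0=\frac{\delta}{nm},\qquad \zeta=\frac{\delta^2h_0}{4nm}.$$

Note that $\pi_i(w)\le mh_i$. The allocation rule has three steps.

1. Simulate $H$ independent responses and run every $\mathcal A_w$, $w\in\Gamma^n$, on each. The policies share their calls, since these do not depend on $w$. Record the empirical means $\hat\pi_i(w)$ and $\hat h_i$.
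2. Call $i$ *active* if $s_i>0$ and $\hat h_i\ge h_0$. Among the $w\in\Gamma^n$ supported on active advertisers, let $w^*$ maximize $\sum_is_i\hat\pi_i(w)$, with fixed tie-breaking.
3. With probability $1-\delta$, run $\mathcal A_{w^*}$ on the actual response, using fresh calls. Otherwise choose $i$ and $t$ uniformly, and show $i$ alone at position $t$ with probability $s_i$.

Let $\Delta$ be the largest absolute error of an estimate in step 1. There are $(1/\delta)^{O(n)}$ estimates, so Hoeffding's inequality gives $\mathbb E\Delta\le\zeta$ with $H=\mathrm{poly}(N)$.

*Monotonicity.* The click probability of $i$ is

$$y_i=(1-\delta)\,\mathbb E[\pi_i(w^*)]+\delta s_ih_i/n.$$

Raising $s_i$ by $\delta$ raises the second term by $\delta^2h_i/n$. We show that the first term falls by no more than this. If $s_i=0$, the first term is zero. Otherwise the set searched in step 2 does not change. Adding the two optimality inequalities then shows that $\hat\pi_i(w^*)$ does not decrease. There are two cases.

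- If $h_i\ge h_0/2$, the first term falls by at most $2\zeta\le4\zeta h_i/h_0$.
- If $h_i<h_0/2$, advertiser $i$ is active with probability at most $2\zeta/h_0$, by Markov's inequality. The first term is therefore at most $2m\zeta h_i/h_0$.

Both bounds are at most $\delta^2h_i/n$.

*Payments.* Fix the other bids and view $y_i$ as a function of the score. Let $\beta_i(s)$ be the infimum of the bids with score at least $s$. Since $y_i$ is nondecreasing and $y_i(0)=0$, the expected payment

$$\sum_{s\in\Gamma,\ 0<s\le s_i}\beta_i(s)\big(y_i(s)-y_i(s-\delta)\big)$$

makes the mechanism IC and IR [Myerson 1981]. One further simulated response gives unbiased estimates of all the $y_i(s)$, and we charge the resulting estimate of this sum. The expected payment is nonnegative, although a realized payment may be negative.

*Approximation.* Let $s'$ be the score vector with inactive entries set to zero. It is a candidate in step 2, so

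$$\sum_is_i\pi_i(w^*)\ge\frac{1-\varepsilon}4\mathrm{OPT}(s')-\delta-2n\Delta .$$

Rounding the scores and removing the advertisers with $\hat h_i<h_0$ gives

$$\mathrm{OPT}(s')\ge\mathrm{OPT}(\phi(v)^+)-\delta-nm(h_0+\Delta).$$

Also $\phi_i(v_i)y_i\ge s_iy_i$, because $y_i=0$ when $s_i=0$. Hence

$$\sum_i\phi_i(v_i)y_i\ge\frac{1-\varepsilon}4\mathrm{OPT}(\phi(v)^+)-O(\delta).$$

This is the welfare claim. By Myerson's identity, our expected revenue is the expectation of the left side, and the optimal revenue is at most $\mathbb E[\mathrm{OPT}(\phi(v)^+)]$. Rescaling $\delta$ completes the proof. ∎

### 3.3 Reduction to a Fractional Problem

Let rewards $r_{it}\in[0,1]$ and sizes $a_{it}\in[0,1]$ be functions of $(\xi_1,\dots,\xi_t)$ that are revealed with passage $t$. A *plan* is an array $x_{it}\ge0$ with $\sum_ix_{it}\le1$, whose column $t$ is chosen using only $\xi_1,\dots,\xi_t$ and private randomness. Its *loads* are

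$$\ell_i(x)=\sum_tx_{it}\quad(i\in[n]),\qquad \ell_0(x)=\sum_{i,t}a_{it}x_{it}.$$

We call $\ell_0$ the *budget load*. A *matching plan* always has $\ell_i(x)\le1$ for all $i\in[n]$. It is *feasible* if it also always has $\ell_0(x)\le1$. Let LP be the maximum of $\mathbb E[r\cdot x]$ over feasible plans. Private randomness does not increase LP, since it can be averaged out.

**Theorem 3.3.** *For every generator and all such rewards and sizes, a feasible plan $x$ with*

$$\mathbb E[r\cdot x]\ge(1-\varepsilon)\mathrm{LP}-\delta$$

*can be computed during the stream, using almost polynomial time and calls. The plan vanishes wherever $r$ does, and the calls do not depend on $r$ or $a$.*

Section 4 proves this theorem.

*Proof of Theorem 3.1.* Set $r_{it}=w_ip_{it}$ and $a_{it}=(p_{it}+1/K)/2$. Given a streaming policy, let $x_{it}$ be the probability, conditional on $\xi$, that the user reaches $t$ and finds $i$ there. This is a matching plan with $\sum p_{it}x_{it}\le1$ and $\sum x_{it}\le K$, and its value is the policy's welfare. Thus $\mathrm{LP}\ge\mathrm{OPT}(w)$.

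Now let $x$ be the plan of Theorem 3.3, and condition on $\xi$ and $x$. We round $x$ one position at a time. Call $i$ *available* if it has not been shown and fewer than $K$ ads have been shown. Let $q_{it}$ be the probability that the user reaches $t$ and $i$ is available.

By repeatedly simulating the rounding of earlier positions, compute an estimate $\hat q_{it}\in[q_{it},q_{it}+\varepsilon/4]$. With $\mathrm{poly}(N)$ repetitions and no calls, all estimates are correct with probability at least $1-\varepsilon$. At position $t$, select $i$ with probability $x_{it}$. If it is available, show it with probability $\min\{1,1/(4\hat q_{it})\}$.

Condition also on the estimates, and suppose they are correct. We claim that the user reaches $t$ and finds $i$ there with probability in $[(1-\varepsilon)x_{it}/4,\ x_{it}/4]$. Suppose this holds before $t$. The event defining $q_{it}$ fails only if the user has already seen $i$, clicked, or seen $K$ ads. By the union bound and Markov's inequality,

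$$1-q_{it}\le\frac14\Big(\sum_{s<t}x_{is}+\sum_{j,\,s<t}\Big(p_{js}+\frac1K\Big)x_{js}\Big)\le\frac34 .$$

The probability in the claim is therefore $x_{it}q_{it}/(4\hat q_{it})$, which lies in the stated interval. The expected welfare is at least $(1-\varepsilon)^2\,\mathbb E[r\cdot x]/4$. Rescaling $\varepsilon$ completes the proof. ∎

**Corollary 3.4.** *Consider online bipartite matching in which the weights $r_{it}\in[0,1]$ of each arriving vertex $t$ come from an arbitrary generator that can be called. With almost polynomial time and calls, one can obtain $1-1/e-\varepsilon$ times the value of the optimal online algorithm, minus $\delta$.*

*Proof.* Apply Theorem 3.3 with $a=0$. Each offline vertex $i$ draws an independent uniform threshold in $[0,1]$ and requests the arrival at which its load first exceeds that threshold. Given $x$, the requests for $t$ are independent, with probabilities $x_{it}$ summing to at most one. In this situation, the fair contention resolution rule of Feige and Vondrák [2010] efficiently chooses one requester so that each $i$ is chosen with probability at least $(1-1/e)x_{it}$. ∎

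## 4 An Approximation Scheme for the Fractional Problem

Section 4.1 describes nested simulation. Sections 4.2 and 4.3 compute rough prices for the advertisers and for the budget. Section 4.4 shows how to turn rough prices into nearly optimal plans, and Section 4.5 completes the proof of Theorem 3.3.

Assume that $1/\varepsilon$ is an integer. Define

$$\gamma_0=N,\qquad g_k=\lceil\log_2\gamma_{k-1}\rceil,\qquad\gamma_k=1+g_k .$$

Let $d$ be the first index with $\gamma_d=3$, so that $d=O(\log^*N)$. Set

$$c=\varepsilon/d,\qquad\kappa=c/N,\qquad L=\mathrm{LP}+\delta .$$

The algorithm does not need to know $L$. Note that $n,m\le NL$.

Split each position into $1/\kappa$ consecutive *steps* with the same rewards and sizes, each of capacity $\kappa$. From now on $t$ ranges over the $T=m/\kappa$ steps, and a plan satisfies $|x_t|:=\sum_ix_{it}\le\kappa$. This does not change LP.

### 4.1 Forecasts

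The algorithm is a stack of *layers*, with the generator at the bottom. At each step the layers act from the bottom up. Each layer uses its own history, the history of the layers below it, and fresh randomness.

A *terminal variable* $Z$ is a nonnegative function of the complete trajectory of the layers built so far. Its value is not known during the stream. A new layer can compute its *forecast* $\hat Z_t$ as follows. It copies the state of all lower layers after step $t$, runs them to the end $R$ times independently on simulated passages, and averages the resulting values of $Z$. One layer can forecast many terminal variables at once.

Let $\mathcal F_t$ be the history of the entire final stack through step $t$. A process is *adapted* if its value at $t$ is determined by $\mathcal F_t$. All plans below are adapted in this sense.

**Lemma 4.1.** *If $Z\le B$ and $z_t\in[0,B']$ is adapted, then*

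$$\Big|\,\mathbb E\sum_tz_t\hat Z_t-\mathbb E\Big[Z\sum_tz_t\Big]\Big|\le\frac{TBB'}{\sqrt R}. \tag{1}$$

*A stack of $D$ layers above the generator makes at most $T(1+RT)^D$ calls, in a pattern that depends only on $m$, $T$, $R$ and $D$.*

*Proof.* Let $Z_t=\mathbb E[Z\mid\mathcal F_t]$, so that $\mathbb E[z_tZ]=\mathbb E[z_tZ_t]$. Higher layers never affect lower ones. Hence $Z_t$ is also the expectation of $Z$ given the lower layers through step $t$. Given those layers, $\hat Z_t$ is an average of $R$ independent samples with mean $Z_t$. Thus $\mathbb E|\hat Z_t-Z_t|\le B/\sqrt R$, which proves (1).

One step of a stack runs at most $1+RT$ steps of the stack below it, whatever values are being computed. This gives the second claim. ∎

We write $A\lesssim B$, or $B\gtrsim A$, if $A\le B+N^{q}/\sqrt R$, where $q$ is bounded by a fixed polynomial in $d/\varepsilon$ and does not depend on $R$. The only errors hidden by this notation come from (1). All variables and coefficients below are bounded by $N^{O(1)}$, and the inductions have length $\mathrm{poly}(d/\varepsilon)$, so the accumulated errors keep this form. We choose $R$ at the end.

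### 4.2 Rough Prices for the Advertisers

The basic operation sells a small part of each advertiser's capacity at a rising price. It will be applied to adapted net rewards $\rho$ with $0\le\rho\le r$.

> **Algorithm 1: One pass**
>
> **Input:** net rewards $\rho$, terminal variables $u_1,\dots,u_n$, an index $k\in[d]$, and a cutoff $F\ge1$.
>
> 1. Set $\mu_i=1/\gamma_{k-1}$ for every $i$.
> 2. At each step $t$ that starts with the budget load of this pass below $F$:
>    - Call $i$ *eligible* if $\mu_i<1$ and $\rho_{it}>\mu_i\hat u_{it}$.
>    - If some advertiser is eligible, assign mass $\kappa$ to an eligible $i$ with the largest $\rho_{it}$, and multiply $\mu_i$ by $1+g_k/N$.
>
> **Output:** the resulting plan $x^k$ and the terminal variables $u_i'=\mu_iu_i$, using the final $\mu_i$.

Start with $u_i=1$ and run passes $k=1,\dots,d$, each on the terminal variables output by its predecessor. This takes $d$ layers. Define

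$$b_t=\max_{k}\ \frac1\kappa\sum_i\rho_{it}x^k_{it}.$$

Let $\tau$ be the first step that starts with $\ell_0(x^k)\ge F$ for some pass $k$, counting the load so far. If there is no such step, let $\tau=\infty$.

**Lemma 4.2.** *The plans $x^k$ and the final terminal variables $u_i$ have the following properties.*

*(a) Each $x^k$ vanishes wherever $\rho$ does, and satisfies $\ell_i(x^k)\le c$ for $i\in[n]$ and $\ell_0(x^k)\le F+1$.*

*(b) $\mathbb E\sum_iu_i\lesssim3(F+1)L/c$.*

*(c) Every plan $z$ that vanishes from step $\tau$ on satisfies*

$$\mathbb E[\rho\cdot z]\lesssim\mathbb E\Big[\sum_iu_i\ell_i(z)+\sum_tb_t|z_t|\Big]. \tag{2}$$

*Proof.* (a) Since $g_k\le N$, we have $(1+g_k/N)^N\ge2^{g_k}\ge\gamma_{k-1}$. An advertiser is therefore chosen at most $N$ times in a pass, and its load is at most $N\kappa=c$. The other claims are immediate. In particular, $x^k/(F+1)$ is feasible, so

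$$\mathbb E[r\cdot x^k]\le(F+1)L. \tag{3}$$

(b) Consider pass $k$, with input $u$ and output $u'$. Let $\mu_{it}$ be the multiplier at the start of step $t$. It grows by $(g_k/c)\mu_{it}x^k_{it}$ in that step, so

$$u_i'=\frac{u_i}{\gamma_{k-1}}+\frac{g_k}{c}\,u_i\sum_t\mu_{it}x^k_{it}.$$

By (1) and the eligibility rule,

$$\mathbb E\sum_iu_i\sum_t\mu_{it}x^k_{it}\lesssim\mathbb E\sum_{i,t}\mu_{it}\hat u_{it}x_{it}^k\le\mathbb E[\rho\cdot x^k].$$

Put $A=(F+1)L/c$. Together with (3), this gives

$$\mathbb E\sum_iu'_i\lesssim\frac1{\gamma_{k-1}}\mathbb E\sum_iu_i+g_kA .$$

Initially $\sum_iu_i=n\le\gamma_0A$. By induction, the expected sum after pass $k$ is $\lesssim(1+g_k)A=\gamma_kA$. Take $k=d$.

(c) We show by induction that (2) holds for the terminal variables after each pass, always with the $b$ and $\tau$ defined above. It holds for $u_i=1$ because $\rho\le1$.

Suppose it holds for the input $u$ of a pass. For every $i$ and every $t<\tau$, at least one of the following is true:

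$$\rho_{it}\le b_t,\qquad\rho_{it}\le\mu_{it}\hat u_{it},\qquad\mu_{it}\ge1 .$$

Split $z=z'+z''+z'''$ according to the first condition that holds. The three parts are adapted.

- The first part earns at most $\sum_tb_t|z'_t|$.
- For the second, (1) and the monotonicity of $\mu_{it}$ in $t$ give $\mathbb E[\rho\cdot z'']\lesssim\mathbb E\sum_iu_i'\ell_i(z'')$.
- For the third, apply the induction hypothesis. Whenever $\ell_i(z''')>0$, the final multiplier of $i$ is at least one, so $u_i\le u_i'$.

Adding the three bounds proves (2) for $u'$. ∎

### 4.3 A Rough Price for the Budget

Call a terminal variable $W$ a *majorant* if every feasible plan $z$ satisfies

$$\mathbb E[r\cdot z]\lesssim\mathbb E\big[W\,\mathbf 1\{z\ne0\}\big]. \tag{4}$$

A majorant bounds the loss from giving up in the middle of a response. We find a small one by repeatedly taking logarithms again.

**Lemma 4.3.** *With $d(d+1)$ layers, we can compute a majorant $W$ with $\mathbb EW\lesssim72\,dL/\varepsilon$.*

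*Proof.* Put $A=24\,dL/\varepsilon$. The constant $m\le\gamma_0A$ is a majorant. It suffices to turn a majorant $W$ with $\mathbb EW\lesssim\gamma_{k-1}A$ into a majorant $W'$ with $\mathbb EW'\lesssim\gamma_kA$, using $d+1$ layers.

Write $g=g_k$. Forecast $W$. In parallel for $j=0,\dots,g$, apply Lemma 4.2 with $F=1$ and

$$\rho^j_{it}=\big(r_{it}-2^{-j}a_{it}\hat W_t\big)^+ .$$

Denote the results by $u^j$, $b^j$ and $\tau_j$. Let $S_j=\sum_iu_i^j+\kappa\sum_tb^j_t$, and define

$$W'=2^{-g}W+\sum_{j=0}^g\Big(S_j+2^{1-j}W\,\mathbf 1\{\tau_j<\infty\}\Big).$$

*The expectation of $W'$.* By Lemma 4.2(b) and (3), $\mathbb ES_j\lesssim6L/c+2dL$.

Every pass $x$ of copy $j$ uses only entries with $r_{it}>2^{-j}a_{it}\hat W_t$. By (1) and (3),

$$2^{-j}\,\mathbb E[W\ell_0(x)]\lesssim\mathbb E[r\cdot x]\le2L.$$

If $\tau_j<\infty$, one of the $d$ passes has budget load at least one. Hence $\mathbb E[2^{1-j}W\mathbf 1\{\tau_j<\infty\}]\lesssim4dL$.

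Each summand in $W'$ thus has expectation $\lesssim A/2$, and

$$\mathbb EW'\lesssim A+(g+1)A/2\le(1+g)A=\gamma_kA.$$

*The majorant property.* Let $z$ be feasible. Assign each step $t$ to the largest $j$ with $t<\tau_j$, and let $z^j$ be the restriction of $z$ to the steps assigned to $j$. Let $z^\circ$ be its restriction to the unassigned steps. All these plans are adapted and feasible.

Since $r_{it}\le\rho^j_{it}+2^{-j}a_{it}\hat W_t$, inequalities (1) and (2) give

$$\mathbb E[r\cdot z^j]\lesssim\mathbb E\big[(S_j+2^{-j}W)\,\mathbf 1\{z^j\ne0\}\big].$$

For $j=g$, the term $2^{-g}W$ appears in $W'$. For $j<g$, the event $z^j\neq0$ implies $\tau_{j+1}<\infty$, so $2^{-j}W$ appears in summand $j+1$.

Finally, (4) bounds $\mathbb E[r\cdot z^\circ]$ by $\mathbb E[W\mathbf 1\{z^\circ\ne0\}]$. The event $z^\circ\ne0$ implies $\tau_0<\infty$, so summand $0$ covers this term. No term of $W'$ has been used twice. Adding the bounds proves (4) for $W'$. ∎

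### 4.4 From Rough Prices to Nearly Optimal Plans

We will use the next lemma twice, once for the advertisers and once for the budget.

Let $J\subseteq\{0,\dots,n\}$ and $C,G\ge1$. Let $U_j$, $j\in J$, be terminal variables with $\mathbb E\sum_{j\in J}U_j\lesssim CL$. Set $M=\lceil2CG/\varepsilon\rceil^2$ and $\eta=1/(G\sqrt M)$. Starting from $\theta_j^1=0$, repeat the following for $\nu=1,\dots,M$.

1. Forecast the prices $\alpha^\nu_j=2\theta_j^\nu U_j$.
2. Compute a plan $z^\nu$ with $\ell_j(z^\nu)\le G$ for $j\in J$.
3. Let $\theta_j^{\nu+1}$ be the point of $[0,1]$ nearest to $\theta^\nu_j+\eta(\ell_j(z^\nu)-1)$.

The $\theta^\nu_j$ are terminal variables. A bar denotes the average over $\nu$.

**Lemma 4.4.** *Suppose that random variables $\Phi^\nu$ and a number $V$ satisfy, for every $\nu$,*

$$V\lesssim\mathbb E\Big[\Phi^\nu+\sum_{j\in J}\alpha_j^\nu\big(1-\ell_j(z^\nu)\big)+\frac\varepsilon C\sum_{j\in J}U_j\ell_j(z^\nu)\Big]. \tag{5}$$

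*Then*

$$\mathbb E\Big[\bar\Phi-\sum_{j\in J}U_j\big(\ell_j(\bar z)-1\big)^+\Big]\gtrsim V-2\varepsilon L .$$

*Proof.* Fix a trajectory and an index $j$, and write $e_\nu=\ell_j(z^\nu)-1$. For every $\theta\in[0,1]$,

$$(\theta^{\nu+1}_j-\theta)^2\le(\theta_j^\nu-\theta)^2+2\eta e_\nu(\theta_j^\nu-\theta)+\eta^2G^2 .$$

Summing over $\nu$ with $\theta=\mathbf 1\{\bar e>0\}$ gives

$$\frac1M\sum_\nu\theta_j^\nu e_\nu\ge\bar e^{\,+}-\frac G{\sqrt M}.$$

Let $P=\mathbb E\sum_jU_j(\ell_j(\bar z)-1)^+$. Average (5) over $\nu$ and use $\ell\le1+(\ell-1)^+$. This yields

$$V\lesssim\mathbb E\bar\Phi-2P+\frac{2G}{\sqrt M}CL+\frac\varepsilon C(CL+P)\le\mathbb E\bar\Phi-P+2\varepsilon L.\qquad∎$$

The first application solves the matching problem for given net rewards. We allow the solution to give up early, but only on trajectories where it has a large budget load. The second application will raise the price of the budget on those trajectories.

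**Lemma 4.5.** *Let $\rho$ be adapted with $0\le\rho\le r$, and let $1\le\Lambda\le\mathrm{poly}(d/\varepsilon)$. With $\mathrm{poly}(d/\varepsilon)$ layers, we can compute a matching plan $x$ and a stopping time $\sigma$ such that:*

*(a) $x$ vanishes wherever $\rho$ does, and $\ell_0(x)\le\mathrm{poly}(d/\varepsilon)$;*

*(b) $\ell_0(x)\ge\Lambda$ whenever $\sigma<\infty$;*

*(c) $\mathbb E[\rho\cdot x]\gtrsim\mathbb E[\rho\cdot z]-5\varepsilon L$ for every feasible plan $z$ that vanishes from step $\sigma$ on.*

*Proof.* Apply Lemma 4.2 with $F=\Lambda d/\varepsilon$, obtaining $x^1,\dots,x^d$, $u$, $b$ and $\tau$. Let $y$ be the plan that copies, at each step, a pass attaining the maximum in $b_t$. It earns $\kappa b_t$ at step $t$, and $\ell_i(y)\le dc=\varepsilon$. We use $y$ to fill unused capacity.

*The iterates.* Run the procedure of Lemma 4.4 with

$$J=[n],\qquad U_i=u_i,\qquad C=3(F+1)/c,\qquad G=C/\varepsilon+1 .$$

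These choices determine $M$. Put $F'=\Lambda MG/\varepsilon$.

The plan $z^\nu$ operates at the steps $t<\tau$ that start with its budget load below $F'$. Call an advertiser *full* once its load in $z^\nu$ is at least $C/\varepsilon$. Among the advertisers that are not full, the plan finds one maximizing $\rho_{it}-\hat\alpha^\nu_{it}$. It assigns mass $\kappa$ to this advertiser if that margin exceeds $b_t$. Define

$$\Phi^\nu=\rho\cdot z^\nu+\sum_tb_t\big(\kappa-|z^\nu_t|\big).$$

Let $\sigma$ be the first step at which some $z^\nu$ does not operate, or $\infty$ if there is none. Then $\sigma\le\tau$.

*Checking (5).* Fix $z$ as in (c), and fix $\nu$. Let $f_t$ be the margin of the advertiser chosen by $z^\nu$ at step $t$, or $b_t$ if none is chosen. Then $f_t\ge b_t\ge0$, and by (1),

$$\mathbb E\Big[\kappa\sum_tf_t\Big]\lesssim\mathbb E\Big[\Phi^\nu-\sum_i\alpha_i^\nu\ell_i(z^\nu)\Big].$$

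Split $z=z'+z''$, where $z''$ contains the entries $(i,t)$ for which $i$ is full at the start of step $t$. On the support of $z'$ we have $\rho_{it}\le f_t+\hat\alpha_{it}^\nu$. Since $\ell_i(z')\le1$, inequality (1) gives

$$\mathbb E[\rho\cdot z']\lesssim\mathbb E\Big[\sum_tf_t|z_t'|+\sum_i\alpha^\nu_i\Big].$$

Also $\ell_i(z'')\le\mathbf 1\{\ell_i(z^\nu)\ge C/\varepsilon\}\le(\varepsilon/C)\ell_i(z^\nu)$. So (2) gives

$$\mathbb E[\rho\cdot z'']\lesssim\mathbb E\Big[\sum_tf_t|z_t''|+\frac\varepsilon C\sum_iu_i\ell_i(z^\nu)\Big].$$

As $|z'_t|+|z''_t|\le\kappa$, the last three displays imply (5) with $V=\mathbb E[\rho\cdot z]$.

*Removing the overflow.* Let $o$ be the part of $\bar z$ that each advertiser receives after its load reaches one. This is an adapted plan that vanishes from step $\tau$ on, and $\ell_i(o)=(\ell_i(\bar z)-1)^+$. Define

$$x'_t=\bar z_t-o_t+\Big(1-\frac{|\bar z_t-o_t|}{\kappa}\Big)y_t .$$

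Then $x'$ is a plan with $\ell_i(x')\le1+\varepsilon$, and

$$\rho\cdot x'=\bar\Phi-\rho\cdot o+\sum_tb_t|o_t|.$$

Applying (2) to $o$, and then Lemma 4.4, we get

$$\mathbb E[\rho\cdot x']\gtrsim\mathbb E\Big[\bar\Phi-\sum_iu_i\big(\ell_i(\bar z)-1\big)^+\Big]\gtrsim\mathbb E[\rho\cdot z]-2\varepsilon L .$$

*The output.* Set

$$x=(1-3\varepsilon)x'+\frac\varepsilon d\sum_{k=1}^dx^k+\frac\varepsilon G\,\bar z .$$

This plan respects the capacity of each step. Its advertiser loads are at most $(1-3\varepsilon)(1+\varepsilon)+2\varepsilon\le1$. Every constituent vanishes where $\rho$ does, and $\ell_0(x)\le d(F+1)+F'+1$. This proves (a).

If $\sigma<\infty$, then some $x^k$ has budget load at least $F$, or some $z^\nu$ has budget load at least $F'$. Their coefficients in $x$ are at least $\varepsilon/d$ and $\varepsilon/(GM)$, respectively. This proves (b).

Finally, (c) follows from $\rho\cdot x\ge(1-3\varepsilon)\rho\cdot x'$ and $\mathbb E[\rho\cdot z]\le L$. The construction uses $d+M$ layers. ∎

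### 4.5 Proof of Theorem 3.3

Compute the majorant $W$ of Lemma 4.3. Run the procedure of Lemma 4.4 with

$$J=\{0\},\qquad U_0=W/\varepsilon,\qquad C=72d/\varepsilon^2 .$$

Given the price $\alpha^\nu=\alpha^\nu_0$, let $z^\nu$ and $\sigma^\nu$ be the output of Lemma 4.5 for

$$\rho_{it}=\big(r_{it}-a_{it}\hat\alpha^\nu_t\big)^+,\qquad\Lambda=C/\varepsilon .$$

Take $G$ to be the bound on the budget load in Lemma 4.5(a), and set $\Phi^\nu=r\cdot z^\nu$.

We check (5). Split an optimal feasible plan into its part $z'$ before $\sigma^\nu$ and the remainder $z''$. By (1) and Lemma 4.5(c),

$$\mathbb E[r\cdot z']\lesssim\mathbb E[\rho\cdot z'+\alpha^\nu]\lesssim\mathbb E[\rho\cdot z^\nu+\alpha^\nu]+5\varepsilon L .$$

On the support of $z^\nu$ we have $\rho_{it}=r_{it}-a_{it}\hat\alpha_t^\nu$. Hence

$$\mathbb E[\rho\cdot z^\nu]\lesssim\mathbb E\big[\Phi^\nu-\alpha^\nu\ell_0(z^\nu)\big].$$

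For the remainder, (4) and Lemma 4.5(b) give

$$\mathbb E[r\cdot z'']\lesssim\mathbb E\big[W\mathbf 1\{\sigma^\nu<\infty\}\big]\le\frac\varepsilon C\,\mathbb E\big[U_0\ell_0(z^\nu)\big].$$

So (5) holds with $V=\mathrm{LP}-5\varepsilon L$. By Lemma 4.4, the matching plan $\bar z$ satisfies

$$\mathbb E\Big[r\cdot\bar z-\frac W\varepsilon\big(\ell_0(\bar z)-1\big)^+\Big]\gtrsim\mathrm{LP}-7\varepsilon L. \tag{6}$$

Cut $\bar z$ at the moments when its budget load reaches $1+\varepsilon,\ 2+\varepsilon,\dots$, dividing a step proportionally when necessary. The pieces are adapted. Let $x^\circ$ be the first piece. Every later piece is a feasible plan.

If $\ell_0(\bar z)<1+\varepsilon$, all later pieces are zero. Otherwise the number of nonzero later pieces is at most

$$\ell_0(\bar z)-\varepsilon\le\frac{\ell_0(\bar z)-1}{\varepsilon}.$$

Applying (4) to each of them shows that their total expected reward is $\lesssim\mathbb E[W(\ell_0(\bar z)-1)^+]/\varepsilon$. By (6), $\mathbb E[r\cdot x^\circ]\gtrsim\mathrm{LP}-7\varepsilon L$.

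We output $x=x^\circ/(1+\varepsilon)$. This plan is feasible on every trajectory, vanishes wherever $r$ does, and satisfies

$$\mathbb E[r\cdot x]\gtrsim\mathrm{LP}-8\varepsilon L.$$

Choose $R=N^{\mathrm{poly}(d/\varepsilon)}$ so that the error hidden in this inequality is at most $\delta$. The value is then at least $(1-8\varepsilon)\mathrm{LP}-3\delta$.

The stack has $\mathrm{poly}(d/\varepsilon)$ layers, and their number does not depend on $r$ or $a$. Outside its simulations, each layer does $\mathrm{poly}(N,R)$ work per step. By Lemma 4.1, the time and the number of calls are almost polynomial, and the calls do not depend on $r$ or $a$. Rescaling $\varepsilon$ and $\delta$ completes the proof. ∎

## A A Lower Bound on the Number of Calls

The additive error in Theorem 3.1 cannot be removed, and the number of calls must grow at least as a power of $1/\delta$.

**Proposition A.1.** *Fix $\lambda\in(0,1]$, and let $n=1$, $v_1=1$ and $m=\lceil6/\lambda\rceil$. Suppose a streaming policy makes at most $Q\ge1$ calls and has welfare at least $\lambda\,\mathrm{OPT}-\delta$ for every generator. Then*

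$$\delta\ge\frac2m(2Qm)^{-(m-1)}.$$

*Proof.* Let $q=1/(Qm)$. Each passage is either on topic or off topic. The rate at position $t$ is $(q/2)^{m-t}$ if passage $t$ is on topic, and zero otherwise.

For $j\in[m]$, define generator $j$ as follows. The first passage is on topic. After an on-topic passage $t<j$, the next one is on topic with probability $q$. In all other cases it is off topic. Showing the ad at position $t\le j$ earns $q^{m-1}2^{t-m}$ in expectation, so $\mathrm{OPT}_j=q^{m-1}2^{j-m}$.

Consider a reference run in which the actual response stays on topic and every call on a nonempty prefix returns an off-topic passage. Let $s_t$ be the probability that the policy shows the ad at position $t$ in this run. Then $\sum_ts_t\le1$.

Under generator $j$, condition on the response being on topic through position $t\le j$. The policy's behavior through $t$ agrees with the reference run except with probability at most $Qq=1/m$. Its welfare divided by $\mathrm{OPT}_j$ is therefore at most

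$$\sum_{t\le j}\Big(s_t+\frac1m\Big)2^{t-j}.$$

The average of this expression over $j$ is at most $4/m$. For some $j$, then,

$$\delta\ge\Big(\lambda-\frac4m\Big)\mathrm{OPT}_j\ge\frac2m\Big(\frac q2\Big)^{m-1}.\qquad∎$$
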